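# Funnel control for parabolic minimum-phase systems: a sharp threshold in the high-frequency attenuation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when one controller can keep the tracking error in a prescribed funnel, with bounded input, for a whole class of infinite-dimensional single-input single-output plants. The plants are stable, and on a sector containing the closed right half-plane their transfer functions satisfy $c\exp(-C|s|^\theta)\le|G(s)|\le C(1+|s|)^{-c}$, where $0<\theta<1$. The sector and the constants are unknown. References and output disturbances are bounded and Hölder continuous. We prove that such a controller exists if and only if $\theta\le 1/2$. For $\theta>1/2$ every causal controller fails on some plant, although each plant can be controlled once it is known. The borderline exponent is that of the heat equation with separated actuator and sensor. The positive part applies to a tubular reactor with bounded Lipschitz kinetics and outlet measurement.

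## 1 Introduction

This note determines how far model-free tracking with prescribed transient behaviour extends within a natural scale of parabolic minimum-phase systems. The objective is that of *funnel control*, introduced by Ilchmann, Ryan and Sangwin [11] and surveyed in [1]. A single controller, which knows only structural properties of the plant, must keep the error between given time-varying bounds.

In infinite dimensions, two kinds of structure have been used. The first is a finite relative degree together with Bounded-Input-Bounded-Output (BIBO) stable internal dynamics [2, 3, 11]. The second is passivity [6, 8, 15, 16]. Hastir, Hosfeld, Schwenninger and Wierzba [7] extended the first approach to semilinear internal dynamics with unbounded input and output operators. To apply their result to the reactor of [12], they had to move the sensor to the stirred tank and replace a Dirichlet coupling by a Neumann coupling. With the sensor at the outlet, the transfer function decays like $\exp(-c\sqrt s)$, so the system is not passive and has no finite relative degree.

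That transfer function has no zeros, however. For finite-dimensional linear plants, Miller and Davison [13] showed that the minimum-phase property alone permits arbitrarily good transient and steady-state behaviour, without knowledge of the order, the relative degree or the sign of the gain. It is natural to ask whether minimum phase is also enough for parabolic systems.

We show that it is not, and we locate the boundary. For plants whose high-frequency attenuation is at most of order $\exp(C|s|^\theta)$, a universal funnel controller exists exactly when $\theta\le1/2$ (Theorem 2.4). The main contribution is the impossibility for $\theta>1/2$. It allows controllers with arbitrary memory, nonlinearity, switching and input size. It holds even for exponentially stable systems with a known normal generator, a known bounded actuator and an uncertain bounded sensor (Corollary 3.8). In contrast, self-adjoint systems without zeros in a sector fall on the positive side, under the regularity assumptions of Section 5.

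The following heuristic explains the exponent. At frequency $\omega$, the logarithm of the gain is uncertain by $\omega^\theta$. A safe experiment reduces this uncertainty by about $\log\omega$, and its outcome arrives after the group delay $\omega^{\theta-1}$. Finding the gain therefore takes time $\omega^{2\theta-1}/\log\omega$, which tends to zero only if $\theta\le1/2$. The difficulty in the proof is that a controller need not experiment safely. It may provoke a large response and try to cancel it at still higher frequencies.

Limits of feedback are known for discrete-time nonlinear systems [18], and safety constraints are known to force regret in adaptive control [17]. To our knowledge, no threshold of the present kind has been established. Several tools come from earlier work:

- switching when the error crosses successive levels [13];
- sensitivity reduction by an approximate inverse [19];
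- keeping the set of models consistent with the data, as in [9];
- pulses built from iterated convolutions [10, Section 1.3];
- weighted integral formulas [4], of which Lemma 3.2 is an elementary instance.

Asymptotic identification of infinite-dimensional plants from sinusoidal inputs is studied in [5]. Here identification must finish in arbitrarily short time and inside the funnel.

Section 2 gives the definitions and the main theorem. Section 3 proves the impossibility, and Section 4 constructs a controller at the critical exponent. Semilinear systems and the reactor are treated in Section 5, and Section 6 concludes.

## 2 Plants, controllers and the main result

Inputs and outputs are real and scalar. If $H$ is bounded and holomorphic on the right half-plane, $Hv$ denotes the causal convolution with transfer function $H$. Recall that $\|Hv\|_{L^2(0,t)}\le\|H\|_\infty\|v\|_{L^2(0,t)}$. For $N\in\mathbb N$ put
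$$\langle s\rangle=1+|s|,\qquad \Omega_N=\{s\in\mathbb C: N\operatorname{Re}s>-(1+|\operatorname{Im}s|)\}.$$
We write $\|w\|_{C^\alpha}$ for the sum of the supremum norm and the $\alpha$-Hölder seminorm on $\mathbb R_{\ge0}$.

**Definition 2.1 (Plant classes).** Let $0<\theta<1$. The class $\mathcal G_\theta(N)$ consists of the holomorphic functions $G$ on $\Omega_N$ with $G(\bar s)=\overline{G(s)}$ and
$$\exp(-N\langle s\rangle^\theta)\le|G(s)|\le N\langle s\rangle^{-1/N},\qquad s\in\Omega_N.\tag{2.1}$$
These classes increase with $N$, and $\mathcal G_\theta$ denotes their union.

**Remark 2.2.**

1. Every stable, strictly proper rational function without zeros in the closed right half-plane lies in all $\mathcal G_\theta$. The function $\exp(-(s+1)^\vartheta)$, $0<\vartheta<1$, lies in $\mathcal G_\theta$ exactly when $\vartheta\le\theta$.
2. Let $G\in\mathcal G_\theta(N)$. Laplace inversion along $\partial\Omega_{2N}$ shows that the impulse response $g$ satisfies $|g(t)|+t|\dot g(t)|\le Ct^{1/(2N)-1}\mathrm e^{-t/(4N)}$. Hence, with a constant depending only on $N$,
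$$\|Gu\|_{C^{1/(2N)}}\le c_N\|u\|_{L^\infty}.\tag{2.2}$$

The tracking error is
$$e=Gu+w,\tag{2.3}$$
where $w$ is the free response plus the output disturbance minus the reference. Throughout we fix a funnel function $\phi\in W^{1,\infty}(\mathbb R_{\ge0})$ with $\inf\phi>0$. This is the class used in [7].

**Definition 2.3 (Controllers).** Consider pairs $(e,u)$ on intervals $[0,T)$, $0\le T\le\infty$, with $e$ continuous and $u\in L^\infty_{\rm loc}([0,T))$. A *controller* is a set $\mathcal K$ of such pairs with the property that a pair belongs to $\mathcal K$ if and only if all its restrictions to shorter intervals $[0,T')$ do.

A *solution* for $(G,w)$ is a pair in $\mathcal K$ satisfying (2.3). It is *global* if $T=\infty$. The controller *succeeds* for $(G,w)$ if every solution, including the empty one, extends to a global solution, and every global solution satisfies
$$u\in L^\infty(\mathbb R_{\ge0}),\qquad \sup_{t\ge0}\phi(t)|e(t)|<1.$$

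The graph of any causal map $e\mapsto u$ is a controller. No continuity of this map is required.

**Theorem 2.4.** *Let $0<\theta<1$.*

*(a) If $\theta>1/2$, there are $N\in\mathbb N$ and a bounded set $\mathcal W\subset W^{1,\infty}(\mathbb R_{\ge0})$ of functions vanishing at $0$ such that no controller succeeds for all $(G,w)\in\mathcal G_\theta(N)\times\mathcal W$.*

*(b) If $\theta\le1/2$, there is a controller, depending only on $\phi$, which succeeds for every $G\in\mathcal G_\theta$ and every $w$ such that $\phi(0)|w(0)|<1$ and $\|w\|_{C^\alpha}<\infty$ for some $\alpha\in(0,1]$.*

**Remark 2.5.** In (a) one may take the reference to be zero and regard $w$ as a disturbance, so separate access to the output and the reference does not help. The proof of (a) uses only that the input is locally bounded and that $\phi|e|<1$.

## 3 Attenuation exponents above one half

In this section $1/2<\theta<1$. After rescaling the signals we may assume $\phi\ge1$.

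The proof exploits one consequence of universality. If a change of plant would have altered the past output only slightly, the change can be hidden in $w$, and the controller must succeed for the changed plant as well. We show that this prevents the output from reacting quickly.

### 3.1 A family of plants

Fix $\varepsilon>0$, sufficiently small in terms of $\theta$, and put
$$k=\lceil20/\varepsilon\rceil,\qquad \gamma=k/\sin\varepsilon,\qquad C_0=\cosh(\gamma\pi/2),\qquad \rho_j=(32C_0\mathrm e^{C_0})^{-j}.$$
Constants $c,C$ depend only on $\theta$ and $\varepsilon$. We use the frequencies $\xi_j=\xi_0^{(1+\varepsilon)^j}$, $j\ge0$, where $\xi_0$ is chosen last and sufficiently large. Any fixed positive power of $\xi_j$ then dominates $C^{j+1}$, uniformly in $j$. Set
$$R_j=\xi_j^\theta,\qquad m_j=\lfloor\xi_j^{\theta-2\varepsilon}\rfloor,\qquad \lambda_j=\xi_j^{1+\varepsilon/2},\qquad \sigma_j=\xi_j^{1/2+4\varepsilon},$$
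$$\kappa_j=\xi_j^{-1/2},\qquad D_j=\xi_j^{\theta-1-7\varepsilon},\qquad \tau_j=\tfrac12D_{j+20}.$$
Write $\ll$ if the quotient of the two sides is at most a fixed negative power of $\xi_j$. Comparing exponents to first order in $\varepsilon$ gives
$$R_j\ll m_{j+5},\qquad D_j\xi_{j+6}\ll R_j,\qquad D_j\xi_{j+7}\ll m_{j+6},\qquad R_j/\tau_j\ll\lambda_{j+19}.\tag{3.1}$$
The assumption $\theta>1/2$ is essential for
$$\kappa_j\ll\tau_j,\qquad \sigma_j\ll\rho_jR_j,\qquad \sigma_{j+1}D_j/\tau_{j+2}\ll m_j.\tag{3.2}$$

For $p\notin(-\infty,0]$ define the vector
$$Q(p)=p^k\bigl(\cos(\gamma\log p),\ \sin(\gamma\log p)\bigr)\in\mathbb C^2.$$
Let $\alpha=\arg p$. Up to a real rotation, $Q(p)$ equals $p^k(\cosh\gamma\alpha,\ \mathrm i\sinh\gamma\alpha)$. Hence
$$|\operatorname{Re}Q(p)|^2=|p|^{2k}(\cosh^2\gamma\alpha-\sin^2k\alpha).$$
Since $|\sin k\alpha|\le\sin\varepsilon\cosh\gamma\alpha$, we obtain for $a\in\mathbb R^2$
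$$|a\cdot Q(p)|\le|a||p|^k\cosh\gamma\alpha,\qquad |\operatorname{Re}Q(p)|\ge\cos\varepsilon\,|p|^k\cosh\gamma\alpha.\tag{3.3}$$

Put
$$p_j(s)=\frac{s+1}{s+\xi_j},\qquad P_j=p_j^k,\qquad Q_j=Q(p_j).$$
On the right half-plane,
$$|P_j|\le1,\qquad |a\cdot Q_j|\le C_0|a||P_j|,\qquad |s(1-P_j^n)|\le kn\xi_j.$$
Our plants are
$$G(s)=\exp\Bigl(-\Lambda(s+1)^\theta+\sum_{j\ge0}a_j\cdot Q_j(s)\Bigr),\qquad a_j\in\mathbb R^2,\quad |a_j|\le R_j.\tag{3.4}$$

To choose $\Lambda$, fix $\vartheta\in(\pi/2,\pi/(2\theta))$. On the sector $|\arg(s+1)|\le\vartheta$ we have
$$\sum_jR_j|Q_j(s)|\le C\sum_j\xi_j^\theta\min\{1,|s+1|/\xi_j\}^k\le C|s+1|^\theta.$$
Take $\Lambda$, independent of $\xi_0$, so large that $|G|\exp(\sum_jR_j|Q_j|)\le\exp(-|s+1|^\theta)$ on this sector. Then all plants (3.4) belong to one class $\mathcal G_\theta(N)$. Their outputs, extended by zero, are smooth on $\mathbb R$. Moreover,
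$$\|(\mathrm e^{a\cdot Q_j}-1)G\|_\infty\le CR_j\xi_j^{-k}\le1/\xi_j\qquad\text{for }|a|\le R_j.\tag{3.5}$$

Let $T_*=(5\lambda_2)^{-2}$. The set $\mathcal W$ consists of the functions
$$w(t)=2\min\{t/T_*,1\}+\sum_{j\ge0}w_j(t),$$
where $w_j$ is Lipschitz with constant $2^{-j-1}$, vanishes at $0$ and is constant on $[1,\infty)$.

*From now on, suppose that a controller $\mathcal K$ succeeds for all these $G$ and $w$.*

**Definition 3.1 (Runs and margins).** A *run* is a choice of $(a_j,w_j)_{j\ge0}$ together with a global solution $(e,u)$. It has *order $i$* if $a_j=0$ and $w_j=0$ for all $j\ge i$. Its *output* is $y=Gu$. Since $|e|<1$ and $|w|\le3$, we have $|y|\le4$.

For $t\in\mathbb R$ let $\|\cdot\|_t$ be the norm of $L^2((-\infty,t)\cap(0,1))$. The *margin* $r_j(y,t)$ is the largest $r\in[0,R_j]$ such that
$$\|\mathrm e^{a\cdot Q_j}y\|_t\le5\qquad\text{for all }a\in\mathbb R^2\text{ with }|a|\le r.$$
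The run, or its output, is *$i$-regular at $t$* if $r_j(y,t)\ge\rho_iR_j$ for all $j\ge i$.

Margins are nonincreasing in $t$. Regularity persists if $i$ is increased or $t$ is decreased. By (3.5),
$$\|u\|_t\le\xi_i\quad\Longrightarrow\quad y\text{ is }i\text{-regular at }t.\tag{3.6}$$

The change of plant described above takes the following form. Suppose that a run has order $j$, that $t\in[0,1]$ and $|a|\le R_j$, and that
$$v=(\mathrm e^{a\cdot Q_j}-1)y\quad\text{satisfies}\quad|\dot v|\le2^{-j-1}\ \text{ on }[0,t].\tag{3.7}$$
Set $a_j=a$ and $w_j=-v(\min\{\cdot,t\})$. The restriction of $(e,u)$ to $[0,t)$ is a solution for the new data, so it extends to a run of order $j+1$. We call this run a *branch at level $j$ and time $t$*. Its output equals $\mathrm e^{a\cdot Q_j}y$ up to time $t$.

### 3.2 Estimates in terms of the margins

In this subsection $y$ and $\tilde y$ are outputs of runs. The first lemma passes from real exponentials to general holomorphic functions.

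**Lemma 3.2.** *Let $0<r\le r_j(y,t)$. If $f$ is holomorphic on $\operatorname{Re}p>0$ and $|f|\le\exp(r|\operatorname{Re}Q|)$ there, then $\|f(p_j)y\|_t\le\xi_j^2$. In particular,*
$$\|P_j^ny\|_t\le\xi_j^2\,n!\,(2/r)^n\qquad(n\ge0).\tag{3.8}$$

*Proof.* The function $p_j$ maps the right half-plane onto the disc $\mathbb D_0$ with diameter $[1/\xi_j,1]$. Let $\mathbb D_1$ be the concentric disc whose radius is larger by $1/(2\xi_j)$. For $\zeta\in\overline{\mathbb D_1}$ put
$$a(\zeta)=r\frac{\operatorname{Re}Q(\zeta)}{|\operatorname{Re}Q(\zeta)|},\qquad h(\zeta)=f(\zeta)\mathrm e^{-a(\zeta)\cdot Q(\zeta)}.$$
Then $|h|\le1$, and $|\bar\partial a(\zeta)|\le Cr/|\zeta|$ by (3.3).

For $p\in\mathbb D_0$, the Cauchy–Pompeiu formula for $\zeta\mapsto h(\zeta)\mathrm e^{a(\zeta)\cdot Q(p)}$ gives
$$f(p)=\frac1{2\pi\mathrm i}\int_{\partial\mathbb D_1}\frac{h(\zeta)}{\zeta-p}\,\mathrm e^{a(\zeta)\cdot Q(p)}\,d\zeta+\frac1\pi\int_{\mathbb D_1}h(\zeta)\,\bar\partial a(\zeta)\cdot\frac{Q(\zeta)-Q(p)}{\zeta-p}\,\mathrm e^{a(\zeta)\cdot Q(p)}\,dA(\zeta).$$
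The coefficients of the exponentials are holomorphic in $p\in\mathbb D_0$. They are bounded by $2\xi_j$ and $Cr/|\zeta|$, respectively. Since $\|\mathrm e^{a(\zeta)\cdot Q_j}y\|_t\le5$, it follows that
$$\|f(p_j)y\|_t\le C(\xi_j+r)\le\xi_j^2.$$
For (3.8), take $f(p)=(rp^k/2)^n/n!$ and use (3.3). ∎

**Lemma 3.3.** *Let $m\in\mathbb N$ and suppose that $r_l(y,t)\ge m\xi_l^\varepsilon$ for all $l\ge j$. Then*
$$\|y^{(n)}\|_t\le5\lambda_j^n\qquad(0\le n\le m).$$
*In particular, this holds with $m=m_j$ if $y$ is $j$-regular at $t$.*

*Proof.* Put $b_l=2^{l-j+1}k$ and $\Pi_L=\prod_{l=j}^LP_l^{b_l}$. Telescoping yields
$$s(1-\Pi_L)=A_{j-1}+\sum_{l=j}^{L-1}A_lP_l^{b_l},\qquad \|A_l\|_\infty\le kb_{l+1}\xi_{l+1}.$$
Expand the $n$th power of this sum. A typical term contains a product $H=\prod_{l\ge j}P_l^{b_ln_l}$ with $0\le n_l\le m$. For each $l\ge j$ we claim that
$$\|Hy\|_t\le\|P_l^{b_ln_l}y\|_t\le5\,\xi_l^{-\varepsilon b_ln_l/2}.$$
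This is clear if $n_l=0$. Otherwise it follows from the bound $\xi_l^2(2b_l\xi_l^{-\varepsilon})^{b_ln_l}$ given by (3.8).

Take the geometric mean of these estimates with weights $2^{j-l-1}$. This gives $\|Hy\|_t\le5\prod_l\xi_l^{-10n_l}$, and therefore
$$\|(1-\Pi_L)^ny^{(n)}\|_t\le5\Bigl(2k^2\xi_j+\sum_{l\ge j}kb_{l+1}\xi_{l+1}\xi_l^{-10}\Bigr)^n\le5\lambda_j^n.$$
As $L\to\infty$, the multipliers $\Pi_L$ tend to zero boundedly and pointwise on the imaginary axis, hence strongly on $L^2$. ∎

We record two consequences. First, $((\lambda_h+1)/\xi_l)^k\le\xi_l^{-8}$ for $l>h$. Thus every smooth $v$ that vanishes for negative times satisfies
$$\|v^{(n)}\|_t\le M\lambda_h^n\ \ (0\le n\le km)\quad\Longrightarrow\quad\|P_l^nv\|_t\le M\xi_l^{-8n}\ \ (0\le n\le m,\ l>h).\tag{3.9}$$
Second, if $y$ is $l$-regular at $t$, where $l\ge j+5$, and if $|a|\le R_j$, then
$$\|(\mathrm e^{a\cdot Q_j}y)^{(n)}\|_t\le5\mathrm e^{C_0R_j}\lambda_l^n\le(\xi_{l+1}/2)^{n-2}\qquad(R_j\le n\le m_l).\tag{3.10}$$

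The next lemma is the central estimate. At the cost of a small fraction of the margin, a perturbation with bounded effect becomes one that can be hidden in $w$.

**Lemma 3.4.** *Let $j\ge1$ and $t\in[0,1]$. Suppose that $y$ is $(j+5)$-regular at $t$ and that $r_l(y,t)\ge\sigma_l$ for all $l\ge j-1$. Then (3.7) holds whenever $|a|\le(1-\kappa_j)r_j(y,t)$.*

*Proof.* Let $n_0=\lceil\xi_j^{1/2+\varepsilon}\rceil$. Then $kn_0\xi_l^\varepsilon\le\sigma_l$ for $l\ge j-1$. Lemma 3.3 and (3.9) give
$$\|P_j^ny\|_t\le5\xi_j^{-8n}\qquad(n\le n_0).$$
Put $a'=a/(1-\kappa_j)$ and $F(z)=\mathrm e^{za'\cdot Q_j}y$. The Taylor polynomial $F_0$ of $F$ at $0$ of degree $n_0$ therefore satisfies $\|F_0(z)-y\|_t\le\xi_j^{-7}$ for $|z|\le1$.

Let $E$ be the convex hull of the disc $|z|\le\cos\varepsilon$ and the point $1$. By (3.3) and convexity,
$$\operatorname{Re}(za'\cdot Q)\le|a'||\operatorname{Re}Q|\qquad(z\in E).$$
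Lemma 3.2 now shows that $\|F-F_0\|_t\le2\xi_j^2$ on $E$.

The set $E$ has a corner of opening $\pi-2\varepsilon$ at $1$. Hence the Green function $g_E$ of its interior, with pole at $0$, satisfies
$$g_E(1-\kappa_j)\ge c\kappa_j^{\pi/(\pi-2\varepsilon)}\ge c\kappa_j^{1+\varepsilon}.$$
Since $F-F_0$ vanishes at $0$ to order greater than $n_0$, the function $\log\|F-F_0\|_t+n_0g_E$ is subharmonic. The maximum principle gives
$$\|v\|_t=\|F(1-\kappa_j)-y\|_t\le\xi_j^{-7}+2\xi_j^2\exp(-c\xi_j^{\varepsilon/2})\le2\xi_j^{-7}.$$

Finally, put $m=m_{j+5}-2$ and $q=s/(s+\xi_{j+6})$, and write
$$s^2=s^2(1-q^m)^2+s^2q^m(2-q^m).$$
Together with (3.10), this yields
$$\|\ddot v\|_t\le(m\xi_{j+6})^2\|v\|_t+3\xi_{j+6}^{-m}\|v^{(m+2)}\|_t\le2\xi_j^{-2}+6\cdot2^{-m}\le2^{-j-1}.$$
As $\dot v(0)=0$ and $t\le1$, the claim follows. ∎

Two regular outputs that are related up to time $t$ remain nearly so for a while, whatever the controller does.

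**Lemma 3.5.** *Let $j\le i+1$, $|a|\le R_j$ and $0\le\tau\le D_i$. Suppose that $\tilde y=\mathrm e^{a\cdot Q_j}y$ up to time $t$, and that $y$ and $\tilde y$ are $(i+6)$-regular at $t+\tau$. Then $\|\mathrm e^{a\cdot Q_j}y\|_{t+\tau}\le5$.*

*Proof.* Let $z=\tilde y-\mathrm e^{a\cdot Q_j}y$ and $n=m_{i+6}-1$. By (3.10), $\|z^{(n+1)}\|_{t+\tau}\le\xi_{i+7}^n$. All derivatives of $z$ vanish at $t$. Taylor's formula and (3.1) therefore give
$$|z|\le(\mathrm e\tau\xi_{i+7}/n)^n\le1$$
up to time $\min\{t+\tau,1\}$. Now use $|\tilde y|\le4$. ∎

The last lemma passes regularity on to a branch.

**Lemma 3.6.** *Let $y$ be $i$-regular at $t$, and let $\tilde y=\mathrm e^{a\cdot Q_j}y$ up to time $t$, where $|a|\le m\in\mathbb N$. Suppose that, for some $h\ge i$,*
$$\|\tilde y^{(n)}\|_t\le10\lambda_h^n\qquad(0\le n\le km).$$
*Then $r_l(\tilde y,t)\ge\rho_{i+1}R_l$ for all $l>h$.*

*Proof.* Let $l>h$. For all $n\ge1$ we have
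$$\|P_l^ny\|_t\le n!\,\bigl(16/(\rho_iR_l)\bigr)^n.$$
For $n\ge\log\xi_l$ this follows from (3.8). For smaller $n$ it follows from Lemma 3.3 at level $l-1$ and (3.9). Consequently,
$$\|P_l^n\tilde y\|_t\le n!\,\bigl(16\mathrm e^{C_0}/(\rho_iR_l)\bigr)^n\qquad(n\ge1).$$
Here we use $\|\mathrm e^{a\cdot Q_j}\|_\infty\le\mathrm e^{C_0n}$ if $n>m$, and the hypothesis together with (3.9) if $n\le m$. For $|a'|\le\rho_{i+1}R_l$, the exponential series now gives
$$\|\mathrm e^{a'\cdot Q_l}\tilde y\|_t\le4+\sum_{n\ge1}2^{-n}=5.\qquad∎$$

### 3.3 Regularity cannot be lost quickly

Call a run *$i$-exceptional* if it has order $i$ and, for some $t\in\mathbb R$, is $i$-regular at $t$ but not $(i+2)$-regular at $t+D_i$.

**Proposition 3.7.** *Let a run $\mathcal R$ of order $i$ be $i$-regular at $t\in[0,1)$ but not $(i+2)$-regular at $t+D_i$. Then, for some $i'>i$, an $i'$-exceptional run arises from $\mathcal R$ by at most two branchings, at levels greater than $i$ and at times not earlier than $t$.*

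*Proof.* Suppose that no such run exists. Let $y$ be the output of $\mathcal R$. We show that $y$ is $(i+2)$-regular at $t+D_i$.

*Step 1: a family of branches.* Put
$$J=\lceil D_i/\tau_{i+2}\rceil,\qquad m=\lceil J\sigma_{i+1}\rceil.$$
By (3.2), $2km\le m_i\le\rho_iR_{i+1}$. For every $|a|\le m$, Lemma 3.4 provides a branch at level $i+1$ and time $t$. Denote its output by $y_a$. For $a=0$ we take $\mathcal R$ itself.

Let $n\le km$. By Lemma 3.3, we may apply (3.9) to $y^{(n)}$ with $M=5\lambda_i^n$. Thus
$$\|y_a^{(n)}\|_t\le5\lambda_i^n\sum_{h\ge0}\frac{(C_0m)^h}{h!}\,\xi_{i+1}^{-8\min\{h,m\}}\le10\lambda_i^n.$$
By Lemma 3.6, every $y_a$ is $(i+1)$-regular at $t$.

*Step 2: one time step at one level.* Let $j\ge i+2$, $t'\ge t$ and $0<\tau\le\tau_j$. Assume that $r_l(y_a,t')\ge\sigma_l$ for all $l\ge j-1$, and that $y_a$ is $(j+5)$-regular at $t'+\tau$. We claim that
$$r_j(y_a,t'+\tau)\ge(1-\kappa_j)\,r_j(y_a,t').\tag{3.11}$$
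We may assume $t'<1$. Let $|b|\le(1-\kappa_j)r_j(y_a,t')$. Lemma 3.4 provides a branch at level $j$ and time $t'$ whose output $\tilde y$ equals $\mathrm e^{b\cdot Q_j}y_a$ up to $t'$.

Put $d=k\lceil R_j\rceil$. By (3.1) and (3.10), $\|\tilde y^{(d+1)}\|_{t'}\le\xi_{j+6}^d$. Fix $t''\le t'-\tau_j$. On $[t''-\tau_j,t''+\tau_j]$, the Taylor polynomial of $\tilde y$ at $t''$ of degree $d$ differs from $\tilde y$ by at most $(\mathrm e\tau_j\xi_{j+6}/d)^d\le1$. It is therefore bounded by $5$ on that interval.

By Bernstein's inequality, a polynomial of degree $d$ that is bounded by $1$ on $[-1,1]$ is bounded by $\mathrm e^{d|z|}$ on $\mathbb C$. Cauchy's estimate then bounds its $n$th derivative at $0$ by $(\mathrm ed)^n$. Using (3.1), we obtain
$$|\tilde y^{(n)}(t'')|\le5(\mathrm ed/\tau_j)^n\le5\lambda_{j+19}^n\qquad(0\le n\le d).$$
Lemma 3.6 shows that $\tilde y$ is $(j+20)$-regular at $t'-\tau_j$.

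This branch is not $(j+20)$-exceptional, and $D_{j+20}=2\tau_j$. Hence $\tilde y$ is $(j+22)$-regular at $t'+\tau_j$. Lemma 3.5, with $j+20$ in place of $i$, gives $\|\mathrm e^{b\cdot Q_j}y_a\|_{t'+\tau}\le5$. This proves (3.11).

*Step 3: induction in time.* Let $t_\nu=t+\nu D_i/J$. We prove for $\nu=0,\dots,J$ and all $|a|\le(J-\nu)\sigma_{i+1}$ that
$$r_{i+1}(y_a,t_\nu)\ge\sigma_{i+1},\qquad r_j(y_a,t_\nu)\ge\bigl(1-(t_\nu-t)\bigr)\rho_{i+1}R_j\quad(j\ge i+2).\tag{3.12}$$
Step 1 is the case $\nu=0$. Since $D_i\le1/2$, the second lower bound is at least $\rho_{i+2}R_j$, which is at least $\sigma_j$.

Assume (3.12) for some $\nu<J$. The outputs concerned are $(i+2)$-regular at $t_\nu$, and their runs are not $(i+2)$-exceptional. They are therefore $(i+4)$-regular at $t_{\nu+1}$.

Now let $|a|\le(J-\nu-1)\sigma_{i+1}$. For $|a'|\le\sigma_{i+1}$ we have $y_{a+a'}=\mathrm e^{a'\cdot Q_{i+1}}y_a$ up to time $t$. Lemma 3.5, applied on $[t,t_{\nu+1}]$, gives the first inequality of (3.12) at $t_{\nu+1}$.

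We prove the second inequality by induction on $j\ge i+2$. Divide $[t_\nu,t_{\nu+1}]$ into equal pieces of length $\tau\in[\tau_j/2,\tau_j]$, using a single piece if $j=i+2$. At the left endpoint $t'$ of each piece we have $r_l(y_a,t')\ge\sigma_l$ for all $l\ge j-1$. For $j=i+2$ this is (3.12). For $j>i+2$ it follows

- for $l=j-1$ from the induction on $j$,
- for $l=j$ from (3.12) and the preceding pieces,
- for $l>j$ from $(i+4)$-regularity.

Thus (3.11) applies to each piece in turn. By (3.2), $\kappa_j\le\tau$, and so
$$(1-\kappa_j)\bigl(1-(t'-t)\bigr)\ge1-(t'+\tau-t).$$
This proves (3.12) at $t_{\nu+1}$.

For $\nu=J$ and $a=0$, (3.12) shows that $y$ is $(i+2)$-regular at $t+D_i$, a contradiction. ∎

*Proof of Theorem 2.4(a).* We first show that no run is exceptional.

Suppose that a run is $i$-exceptional at time $t$. Then $t<1$, and $\|u\|_{t+D_i}>\xi_i$ by (3.6). Let $t^*\in(0,1)$ be the first time at which $\|u\|_{t^*}=\xi_i$. By (3.6), the run is also $i$-exceptional at time $\max\{t,t^*\}$. Proposition 3.7 yields an $i'$-exceptional run, with $i'>i$, which has the same $(e,u)$ on $[0,t^*)$ and the same $(a_j,w_j)$ for $j<i$.

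Iterating, we obtain runs of orders $i_1<i_2<\cdots$ and times $t_1^*<t_2^*<\dots<1$. All runs from the $n$th onwards agree on $[0,t_n^*)$ and satisfy $\|u\|_{t_n^*}=\xi_{i_n}$. They define a pair $(e,u)\in\mathcal K$ on $[0,t_\infty)$, where $t_\infty=\lim t_n^*$.

Each $(a_j,w_j)$ is eventually constant along this sequence. Hence the plants converge in $H^\infty$ to a plant of the form (3.4), and the signals $w$ converge uniformly to an element of $\mathcal W$. The pair $(e,u)$ is a solution for the limit data. But $u\notin L^2(0,t_\infty)$, so this solution has no global extension. This contradicts the success of $\mathcal K$.

Now take a run of order $0$. It is trivially $0$-regular at time $0$, and so it is $2$-regular at time $D_0\ge T_*$. By Lemma 3.3,
$$|y(T_*)|\le\sqrt{T_*}\,\|\dot y\|_{T_*}\le5\lambda_2\sqrt{T_*}=1.$$
Since $w(T_*)=2$, we obtain $e(T_*)\ge1$. The error has left the funnel, which is the final contradiction. ∎

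**Corollary 3.8.** *There are a real Hilbert space $X$, a normal generator $A$ of an exponentially stable analytic semigroup on $X$, a vector $B\in X$ and a bounded set $\mathcal C\subset X^*$ with the following properties. All transfer functions $C(sI-A)^{-1}B$, $C\in\mathcal C$, are zero-free on one sector $\Omega_{N'}$, and no controller succeeds for all of them and all $w\in\mathcal W$.*

*Proof.* Let $\Gamma=\partial\Omega_{2N}$, oriented upwards, and let $X=\{x\in L^2(\Gamma):x(\bar z)=\overline{x(z)}\}$. Let $A$ be multiplication by $z$, and let $B(z)=\langle z\rangle^{-1}$. For $G$ of the form (3.4), put
$$Cx=\frac1{2\pi\mathrm i}\int_\Gamma G(z)\langle z\rangle x(z)\,dz.$$
These functionals are real and uniformly bounded. Cauchy's formula gives $C(sI-A)^{-1}B=G(s)$ on $\Omega_{2N}$. ∎

## 4 A universal controller at the critical exponent

Since $\mathcal G_\theta\subset\mathcal G_{1/2}$ for $\theta\le1/2$, it suffices to treat $\theta=1/2$. The notation of Section 3 is no longer used. We first assume that bounds $N$ and $L$ are known:
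$$G\in\mathcal G:=\mathcal G_{1/2}(N),\qquad w(0)=0,\qquad \|w\|_{C^{1/(2N)}}\le L.\tag{4.1}$$
Constants $c,C$ depend only on $N$ and may change from line to line. The frequency $\omega$ is sufficiently large in terms of $N$ and $L$.

### 4.1 Identification inside the funnel

**Lemma 4.1.** *There are $c_0\in(0,1)$ and $C_1>0$ with the following property. Let $\xi\ge\omega$ and $q=\sqrt\xi$, and let $b$ be an integer with $1\le b\le c_0q$. Then there is a real pulse $\beta$, with $|\beta|\le2$ and support in $[0,\ell]$, where $\ell\le Cq^{-1}\log(2q/b)$, such that the following holds for every $G\in\mathcal G$. The response $\varrho=G\beta$ and its peak $m=\max_{[0,\ell]}|\varrho|$ satisfy*
$$\frac{|G(\mathrm i\xi)|}{2q\ell}\le m\le C_1\mathrm e^b|G(\mathrm i\xi)|,\qquad \sup_{t\ge\ell}|\varrho(t)|\le C\mathrm e^{-c_0q}|G(\mathrm i\xi)|,$$
$$\Bigl|q\int_0^\ell\varrho(t)\mathrm e^{-\mathrm i\xi t}\,dt-G(\mathrm i\xi)\Bigr|\le\frac2\xi|G(\mathrm i\xi)|.$$

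*Proof.* Put $z=s-\mathrm i\xi$ and $\delta(s)=\min\{|z|/q,q\}$. On the disc $|z|<\xi/(2N)$, the harmonic function $\log|G|$ is bounded in modulus by $Cq$. Its gradient is therefore at most $C/q$ on the disc of half that radius. Outside the smaller disc, $\delta\ge q/(4N)$, and we use (2.1). Thus there is $M>2$, depending only on $N$, such that
$$|G(s)|\le|G(\mathrm i\xi)|\,\mathrm e^{(M-2)\delta(s)}\qquad(s\in\Omega_N).$$

Let $V$ be the convolution of the uniform probability densities on intervals $[0,h]$, where $h$ runs through the numbers $6M/(nq)$ for integers $b\le n\le Mq$, and twice through $1/q$. Let $\ell$ be the sum of these widths, and set
$$\beta(t)=2q^{-1}\cos(\xi t)V(t).$$
The stated bounds on $\ell$ and $\beta$ follow.

Each factor $(1-\mathrm e^{-hz})/(hz)$ of the Laplace transform $\hat V(z)$ is bounded by $\mathrm e^{h(\operatorname{Re}s)_-}\min\{1,2/(h|z|)\}$. The minimum is at most $1/3$ when $n\le M\delta(s)$, and there are at least $M\delta(s)-b$ such factors. Hence
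$$|G(s)\hat V(z)|\le|G(\mathrm i\xi)|\,\mathrm e^{b-2\delta(s)+\ell(\operatorname{Re}s)_-}\min\{1,2q/|z|\}^2.$$

The response $\varrho$ is twice the real part of the inverse Laplace transform of $q^{-1}G(s)\hat V(z)$. Inversion along the imaginary axis gives the upper bound for $m$. On $\partial\Omega_{2N}$ we have $\delta\ge c_0q$ for some $c_0\in(0,1)$. Inversion along this contour gives
$$|\varrho(t)|\le C|G(\mathrm i\xi)|\,\mathrm e^{-c_0q-(t-\ell)/(2N)}\qquad(t\ge\ell).$$
Finally, $q\hat\varrho(\mathrm i\xi)=G(\mathrm i\xi)(1+\hat V(2\mathrm i\xi))$ and $|\hat V(2\mathrm i\xi)|\le1/\xi$. This proves the integral estimate, which implies the lower bound for $m$. ∎

**Proposition 4.2.** *There is a causal experiment, depending only on $N$ and $\omega$, whose input is bounded by a constant depending only on $N$ and $\omega$. Under (4.1) it has the following properties.*

1. *It ends at a time $T$, and its input $u_0$, extended by zero, satisfies $T+\|Gu_0\|_{L^\infty}\to0$ as $\omega\to\infty$, uniformly in $G$ and $w$.*
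2. *It returns a model $\tilde G\in\mathcal G$ such that $|G/\tilde G-1|\le\omega^{-c}$ at some point of $\mathrm i[\omega^9,2\omega^9]$, and*
$$\bigl|\log|G(\mathrm i\xi)/\tilde G(\mathrm i\xi)|\bigr|\le\omega^{-c}\qquad(\omega\le|\xi|\le\omega^{80}).$$

*Proof.* The experiment maintains a set of models $\mathcal M$, initially equal to $\mathcal G$. Let $\Delta(\xi)$ be the diameter of the set $\{\log|H(\mathrm i\xi)|:H\in\mathcal M\}$. By (2.1), $\Delta(\xi)\le C\sqrt\xi$. Put $\mu=\omega^{-1/(24N)}$.

*Step 1: one measurement.* Given $\xi\in[\omega,2\omega^{80}]$ and $b$, apply pulses $a\beta$ in consecutive slots of length $\ell$. Start with
$$a=\mu^3\Big/\Bigl(C_1\mathrm e^b\sup_{H\in\mathcal M}|H(\mathrm i\xi)|\Bigr),$$
and divide $a$ by $\mu$ after each slot. Stop at the end of the first slot $[t_0,t_0+\ell]$ in which $|e(t)-e(t_0)|$ reaches $\mu^3$.

There will be $O(\log^2\omega)$ measurements. If one of them needs more than $\omega^{41}$ slots, or if $\mathcal M$ is ever empty, the experiment is aborted. This gives the input bound, whether or not (4.1) holds.

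Assume (4.1) and $G\in\mathcal M$. We show by induction that every pulse has $am\le2\mu^2$, and that in its slot
$$|e(t_0+t)-e(t_0)-a\varrho(t)|\le\mu^4.\tag{4.2}$$
Since $\ell\le\omega^{-2/5}$, the increment of $w$ over a slot is at most $\mu^4/2$. By Lemma 4.1, the tails of all earlier pulses total at most $\omega^{43}\mathrm e^{-c_0\sqrt\omega}$. This proves (4.2). The first pulse of a measurement has $am\le\mu^3$. If a pulse does not reach the threshold, then $am\le2\mu^3$ by (4.2), so the next pulse has $am\le2\mu^2$.

It follows that $\|Gu_0\|_{L^\infty}\le3\mu^2$. The threshold is reached at the latest when $am\ge2\mu^3$. By the lower bound for $m$, this takes at most $C(1+(b+\Delta(\xi))/\log\omega)$ slots, which is less than $\omega^{41}$. The measurement therefore lasts at most
$$C\Bigl(1+\frac{b+\Delta(\xi)}{\log\omega}\Bigr)\frac{\log(2q/b)}q.\tag{4.3}$$

For the last pulse, $\mu^3/2\le am\le2\mu^2$. Hence
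$$\frac{\mu^3}{2C_1\mathrm e^b}\le a|G(\mathrm i\xi)|\le4q\ell\mu^2.\tag{4.4}$$
If $b=1$, then (4.2), (4.4) and Lemma 4.1 also give
$$\Bigl|\frac q{aG(\mathrm i\xi)}\int_0^\ell\bigl(e(t_0+t)-e(t_0)\bigr)\mathrm e^{-\mathrm i\xi t}\,dt-1\Bigr|\le C\mu\log\omega+\frac2\omega\le\sqrt\mu.\tag{4.5}$$
Remove from $\mathcal M$ all models that violate (4.4) or, if $b=1$, the final bound in (4.5). The true plant remains in $\mathcal M$. Afterwards $\Delta(\xi)\le C(b+\log\omega)$, and $\Delta(\xi)\le C\sqrt\mu$ if $b=1$.

*Step 2: interpolation.* Put $\omega_j=\omega(1+\frac1{100N})^j$ and $I_j=[\omega_j,\omega_{j+1}]$. For $H_1,H_2\in\mathcal G$, consider
$$h(\xi)=\log|H_1(\mathrm i\xi)/H_2(\mathrm i\xi)|.$$
By (2.1) and the Borel–Carathéodory inequality, $h$ extends holomorphically to the disc $|\xi-\omega_j|<25|I_j|$, where it is bounded by $C\sqrt{\omega_j}$. Interpolation at $n$ Chebyshev nodes of $I_j$ gives
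$$\max_{I_j}|h|\le Cn\max_{\text{nodes}}|h|+C\mathrm e^{-n}\sqrt{\omega_j}.\tag{4.6}$$
The two-constants theorem gives
$$\max_{I_{j+1}}|h|\le C\sqrt{\omega_j}\,\Bigl(\max_{I_j}|h|\big/\sqrt{\omega_j}\Bigr)^c.\tag{4.7}$$

*Step 3: the schedule.* Let $n=\lceil(\log\omega)^{1/3}\rceil$. First measure at $n$ Chebyshev nodes of $I_0$, with $b=\lceil\mathrm e^{-n}\sqrt\omega\rceil$. By (4.3), this takes time at most $Cn^2/\log\omega$, which tends to zero. By (4.6), we then have
$$\Delta(\xi)\le Cn\mathrm e^{-n}\sqrt\xi\tag{4.8}$$
on $I_0$.

Next, for $j=0,1,\dots$ and as long as $\omega_j\le\omega^{80}$, measure with $b=1$ at $\lceil50\log\omega\rceil$ Chebyshev nodes of $I_j$. By (4.6), this gives $\Delta\le\omega^{-c}$ on $I_j$. By (4.7), it also gives (4.8) on $I_{j+1}$.

Each of these $O(\log^2\omega)$ measurements thus lasts at most $C(\omega^{-1/2}\log\omega+n\mathrm e^{-n})$. Their total duration tends to zero. Any $\tilde G$ in the final set $\mathcal M$ has the stated properties. ∎

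### 4.2 Feedback and switching

**Lemma 4.3.** *There is $N'\ge10N$, depending only on $N$, such that under (4.1) the model of Proposition 4.2 satisfies*
$$|G(s)/\tilde G(s)-1|\le\omega^{-c}\qquad(s\in\Omega_{N'},\ \omega^2\le|s|\le\omega^{38}).$$

*Proof.* Let $E$ be a holomorphic logarithm of $G/\tilde G$ on $\Omega_N$. Since $|\operatorname{Re}E|\le2N\langle s\rangle^{1/2}$, the function $\operatorname{Re}E$ equals its Poisson integral in the right half-plane. For $\operatorname{Re}s\ge0$ and $\omega^2/4\le|s|\le4\omega^{38}$, this gives
$$|\operatorname{Re}E(s)|\le\omega^{-c}+C\omega^{3/2}/|s|+C|s|\omega^{-40}\le C\omega^{-c_1}$$
for some $c_1>0$.

Fix $r\in[\omega^2,\omega^{38}]$ and put $\Psi(z)=rzE'(rz)$. Gradient estimates give

- $|\Psi(z)|\le C\omega^{-c_1}/\operatorname{Re}z$ for $\operatorname{Re}z>0$ and $1/2\le|z|\le2$;
- $|\Psi(z)|\le C\omega^{19}$ for $|z\mp\mathrm i|\le1/(4N)$.

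Let $d=1/(20N)$. Apply the three circles theorem with centre $\pm\mathrm i+d$, inner radius $d-\omega^{-c_1/2}$ and outer radius $2d$. It yields $|\Psi|\le\omega^{-c}$ on fixed neighbourhoods of $\pm\mathrm i$.

Consequently $|sE'(s)|\le\omega^{-c}$ for $|\arg s|\le\pi/2+c$ and $\omega^2\le|s|\le\omega^{38}$. Integrate from the point supplied by Proposition 4.2. The paths have length $O(\log\omega)$ with respect to $|ds|/|s|$, and the claim follows. ∎

**Proposition 4.4.** *For $N\in\mathbb N$ and $L,\eta>0$ there are a causal map $\mathcal K(N,L,\eta):e\mapsto u$ and a number $U(N,L,\eta)$ such that:*

1. *for every continuous $e$, we have $|u(t)|\le U(N,L,\eta)(1+\max_{[0,t]}|e|)$;*
2. *under (4.1), the closed loop satisfies $|e(t)|\le\eta$ for all $t\ge0$.*

*Proof.* Run the experiment. If it is aborted, apply $u=0$ from then on. Otherwise put $\nu=\omega^9$, and from time $T$ on apply $u=-K(e\mathbf 1_{[T,\infty)})$, where
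$$K(s)=\frac{\nu}{(s+1)\tilde G(s)}\exp\bigl(\omega^3(s+1)^{-1/2}-\omega^{-8}(s+1)^{3/4}\bigr).$$
On $\Omega_{N'}$, the real parts of both fractional powers are comparable to their moduli. In particular, $|K(s)|\le C(\omega)\langle s\rangle^{-2}$ there. The kernel of $K$ is thus bounded and integrable, uniformly in $\tilde G$. This proves the first assertion.

Assume (4.1) and write $KG=\nu W/(s+1)$. On $\Omega_{N'}$ we have
$$|W|\ge\tfrac12\quad(|s|\le\omega^{10}),\qquad W=1+o(1)\quad(\omega^8\le|s|\le\omega^{10}),\qquad |W|\le2\quad(|s|\ge\omega^8).$$
Indeed, for $|s|\le\omega^2$ the first term in the exponential dominates $\log|G/\tilde G|=O(\omega)$. For $|s|\ge\omega^{38}$ the second term dominates $\log|G/\tilde G|=O(|s|^{1/2})$. In between, Lemma 4.3 applies.

The sensitivity $S=1/(1+KG)$ is therefore holomorphic on $\Omega_{N'}$, with
$$|S(s)|\le\frac{C\langle s\rangle}{\nu+|s|},\qquad|1-S(s)|\le\frac{C\nu}{\nu+|s|}.\tag{4.9}$$
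Let $h$ be the kernel of $1-S$, computed along $\partial\Omega_{2N'}$. For $t>0$, the integral of $\mathrm e^{st}$ along this contour vanishes, so either bound in (4.9) may be used. We obtain
$$|h(t)|\le C\nu\min\{(\nu t)^{-1/2},(\nu t)^{-2}\},\qquad\int_0^\infty h=1+O(1/\nu).$$

On $[0,T]$ we have $|e|\le\|Gu_0\|_{L^\infty}+LT^{1/(2N)}=o(1)$. After time $T$,
$$e(T+\cdot)=S(v_1+v_2),\qquad v_1=w(T+\cdot)-w(T),\qquad v_2=(Gu_0)(T+\cdot)+w(T).$$
The extension of $v_1$ by zero is Hölder continuous, so the estimates for $h$ give $|Sv_1|\le CL\nu^{-1/(2N)}$. They also give $|Sv_2|\le C\|v_2\|_{L^\infty}=o(1)$. Choose $\omega$ so large that $|e|\le\eta$ follows. ∎

*Proof of Theorem 2.4(b).* Put $U_0=0$, and for $n\ge1$ define
$$\eta_n=\frac{2^{-n-1}}{\|\phi\|_{L^\infty}},\qquad L_n=n+c_nU_{n-1},\qquad U_n=U_{n-1}+U(n,L_n,\eta_n)\bigl(1+2\|1/\phi\|_{L^\infty}\bigr),$$
with $c_n$ from (2.2). Let $t_n$ be the first time at which $\phi|e|\ge1-2^{-n}$, so that $t_0=0$. On $[t_{n-1},t_n)$, apply $\mathcal K(n,L_n,\eta_n)$, with time origin $t_{n-1}$, to the signal
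$$e_n(t)=e(t)-\phi(t_{n-1})e(t_{n-1})/\phi(t).$$
Then $|u|\le U_n$ on $[0,t_n)$. Each stage consists of finitely many open-loop slots followed by a linear Volterra equation, so it has a unique solution.

Choose $n$ so large that
$$G\in\mathcal G_{1/2}(n),\qquad\|w\|_{C^{1/(2n)}}+\|1/\phi\|_{C^{1/(2n)}}\le n,\qquad\phi(0)|w(0)|<1-2^{1-n}.$$
Suppose that stage $n$ is reached. Then $e_n=G(u\mathbf 1_{[t_{n-1},\infty)})+\tilde w$, where
$$\tilde w=w+G(u\mathbf 1_{[0,t_{n-1})})-\phi(t_{n-1})e(t_{n-1})/\phi.$$
This function vanishes at $t_{n-1}$. By (2.2), its $C^{1/(2n)}$-norm is at most $L_n$. Proposition 4.4 gives, throughout the stage,
$$\phi|e|\le1-2^{1-n}+2^{-n-1}<1-2^{-n}.$$
So stage $n$ never ends. There are at most $n$ stages, the solution is global, $|u|\le U_n$, and $\phi|e|\le1-2^{-n}$. ∎

**Remark 4.5.** The obstruction in Theorem 2.4(a) is lack of information. If $G\in\mathcal G_\theta$ is known, omit the experiment and take
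$$K(s)=\frac{\nu}{(s+1)G(s)}\exp\bigl(-((s+1)/\nu^2)^{\theta'}\bigr),\qquad\theta<\theta'<1.$$
For $N'$ large, we have $|W|\le1$ on $\Omega_{N'}$, and $W=1+o(1)$ for $|s|\le\nu^{3/2}$ as $\nu\to\infty$. Hence (4.9) holds. The same switching then gives a controller that succeeds for this $G$ and every $w$ admitted in Theorem 2.4(b).

## 5 An application to semilinear parabolic systems

### 5.1 State space systems

Consider
$$\dot x=Ax+Bu+f(x)+d,\qquad x(0)=x_0,\qquad e=Cx-y_{\rm ref}.\tag{5.1}$$

**Assumption 5.1.** The operator $A$ generates an exponentially stable analytic semigroup $(T(t))_{t\ge0}$ on a real Hilbert space $X$, with fractional power spaces $X_\alpha$. For some $\alpha,\beta\ge0$ with $\alpha+\beta<1$, we have $B\in X_{-\beta}$ and $C\in\mathcal L(X_\alpha,\mathbb R)$. The map $f:X_\alpha\to X$ is Lipschitz on bounded sets, and it is bounded on every set on which $Cx$ is bounded.

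Write $G(s)=C(sI-A)^{-1}B$.

**Corollary 5.2.** *Let Assumption 5.1 hold and let $G\in\mathcal G_{1/2}$. Let $d\in L^\infty(\mathbb R_{\ge0};X)$, $y_{\rm ref}\in W^{1,\infty}(\mathbb R_{\ge0})$ and $x_0\in X_{\alpha'}$ for some $\alpha'>\alpha$, with $\phi(0)|e(0)|<1$. Under the controller constructed in Section 4, system (5.1) has a unique global mild solution. The state is bounded in $X_\alpha$, the input is bounded, and $\sup\phi|e|<1$.*

*Proof.* Within each slot or feedback phase, local existence, uniqueness and continuation follow from the usual contraction argument in $X_\alpha$, as in [14, Section 6.3]. Equation (2.3) holds with
$$w(t)=CT(t)x_0+C\int_0^tT(t-r)\bigl(f(x(r))+d(r)\bigr)\,dr-y_{\rm ref}(t).$$
While the error is in the funnel, $Cx$ is bounded, and so is $f(x)+d$. The standard estimates for analytic semigroups bound $w$ in some Hölder norm, independently of the interval of existence.

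The proof of Theorem 2.4(b) now bounds the number of stages and the input. Since $\alpha+\beta<1$, the variation of constants formula bounds $x$ in $X_\alpha$. The solution is therefore global. ∎

For self-adjoint generators, the attenuation bound follows from the absence of zeros.

**Proposition 5.3.** *Let Assumption 5.1 hold with $A$ self-adjoint. If $G$ has no zeros in some $\Omega_N$, then $G\in\mathcal G_{1/2}$.*

*Proof.* By the spectral theorem, $G(s)=\int(s+\lambda)^{-1}d\sigma(\lambda)$. Here $\sigma$ is supported in some $[\lambda_0,\infty)$ with $\lambda_0>0$, and $\int\lambda^{-\alpha-\beta}d|\sigma|<\infty$. This gives the upper bound in (2.1) after increasing $N$.

For $\operatorname{Re}z>1$ we have $|z^2+\lambda|\ge1$, and so $\lambda/|z^2+\lambda|\le2|z|^2$. Hence, for a suitable $c>0$, the function
$$h(z)=-\log|cz^{-2}G(z^2)|$$
is nonnegative and superharmonic on this half-plane. For $r\ge4$ it is harmonic on $|z-r|<r/2$. Harnack's inequality gives $h\ge h(r)/3$ on the circle $|z-r|=r/4$.

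On that circle, the Green function $\log|(z+r-2)/(z-r)|$ of the half-plane is at most $\log9$. The minimum principle yields
$$h(2)\ge\frac{h(r)}{3\log9}\log\frac r{r-2}.$$
Thus $h(r)=O(r)$, and $\log(N/|G(s)|)=O(\sqrt s)$ as $s\to+\infty$. Harnack's inequality for $\log(N/|G|)$ in $\Omega_N$ extends this to the bound $O(\langle s\rangle^{1/2})$ on $\Omega_{2N}$. ∎

### 5.2 The coupled reactor with outlet measurement

Consider the reactor of [7], now with Dirichlet coupling and with the sensor at the outlet:
$$\begin{aligned}
\partial_tx_I&=D\partial_\zeta^2x_I-v\partial_\zeta x_I-\psi x_I+f(x_I),\qquad x_I(0,t)=x_F(t),\quad\partial_\zeta x_I(1,t)=0,\\
\dot x_F&=a_1x_F+a_2u+Ry,\qquad y(t)=x_I(1,t).
\end{aligned}$$
Let $D>0$, $v,\psi\ge0$, $a_1<0$, $a_2\ne0$ and $R\in\mathbb R$. Let $f:\mathbb R\to\mathbb R$ be bounded and Lipschitz, such as the function $|x|/(1+|x|)$ used in [7]. Take $x_I(\cdot,0)=x_F(0)=1$.

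**Proposition 5.4.** *For every $y_{\rm ref}\in W^{1,\infty}(\mathbb R_{\ge0})$ with $\phi(0)|1-y_{\rm ref}(0)|<1$, the conclusions of Corollary 5.2 hold for this reactor.*

*Proof.* Let $\mathcal A=D\partial_\zeta^2-v\partial_\zeta-\psi$, with boundary conditions $z(0)=z'(1)=0$. This operator is self-adjoint and negative definite in $L^2(0,1)$ with weight $\mathrm e^{-v\zeta/D}$. The variable $z=x_I-x_F$ satisfies
$$\dot z=\mathcal Az-(\psi+a_1)x_F-a_2u-Ry+f(z+x_F),\qquad y=z(1)+x_F.$$
Regard the terms $\pm Ry$ as part of the nonlinearity. The remaining generator for $(x_F,z)$ is triangular, and its semigroup is analytic and exponentially stable. Assumption 5.1 holds with $\alpha=1/2$ and $\beta=0$, and the initial state lies in the domain of the generator.

Put $b=v/(2D)$ and $\kappa=\sqrt{b^2+(s+\psi)/D}$. Solving the boundary value problem gives
$$G(s)=\frac{a_2\mathrm e^b}{(s-a_1)(\cosh\kappa+b\kappa^{-1}\sinh\kappa)}.$$
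The denominator is entire in $s$. It vanishes only at $a_1$ and at the eigenvalues of $\mathcal A$, and it is asymptotic to $s\mathrm e^\kappa/2$ in $\Omega_N$. Hence $G\in\mathcal G_{1/2}$. ∎

No small-gain condition on $f$ or $R$ is needed, and the sign of $a_2$ may be unknown.

## 6 Conclusion and perspectives

On the scale $\mathcal G_\theta$, one controller can guarantee funnel performance for the whole class exactly when $\theta\le1/2$. Above this exponent, minimum phase and exponential stability make each known plant controllable, but no single controller works for all of them. Diffusion between a separated actuator and sensor sits at the endpoint and is still admissible.

The controller of Section 4 is an existence result. It works with an infinite set of models and may use very large inputs, so it does not share the simplicity of the classical funnel feedback. Finding a practical design at the critical exponent is a natural next step. Other questions left open here concern nonlinearities that grow with the unmeasured state, zeros that approach the imaginary axis in angle, and randomized controllers that need only succeed with high probability.
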